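# Limit Laws for Epistemic Uncertainty in Kernel Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of a diffusion sample at a fixed random seed is used as a plausibility score. We determine what it measures for the kernel (empirical) denoiser, with a continuous-time sampler stopped at noise level $h\to0$. The data may have any compactly supported density $\rho$ on any rectifiable set of dimension $k\ge3$, with no smoothness assumption. With $n$ training points and $nh^k\to\infty$, the fluctuations are asymptotically Gaussian, with covariance $M/(n\rho h^{k-2})$. For the deterministic sampler, $M$ is an explicit multiple of the tangent projection. For stochastic samplers it stays random. No learning algorithm has smaller error in a local minimax sense, and a Laplace posterior estimates the covariance consistently. When $nh^k$ has a finite limit, we obtain a Poisson limit law instead. Finally, for $nh^k\to\infty$ and a geometric noise grid, the additive FLARE recursion is miscalibrated as a variance but ranks samples by density. Under stochastic sampling, the exact covariance does not.

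## 1 Introduction

A diffusion model turns a random seed into a sample. If the model is retrained and the seed is kept, the sample moves. Gupta et al. (2026) take the covariance of this motion, approximated through a Laplace posterior, as the *epistemic* uncertainty of the sample. Their estimator, FLARE, adds one Fisher–Laplace term per denoising step. In their experiments, discarding the samples with the highest scores improves quality.

Two questions remain. First, why should this covariance indicate plausibility? It collects errors from every noise level, and so could depend on the entire data distribution. Second, why should FLARE work? It omits correlations between steps, and recursions with this omission collapse as the step size shrinks (Saavedra-Ruiz et al., 2026).

We answer both questions for the kernel denoiser, the unconstrained minimizer of the empirical denoising loss. In intrinsic dimension at least three, errors made at coarse noise levels turn out to be negligible. Of the data distribution, only the density and tangent space at the sample survive in the limit.

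**Contributions.** For compactly supported rectifiable data of dimension $k\ge3$ and continuous-time sampling, we prove the following.

- **Limit laws.** We find the limiting distribution and covariance of a sample at a fixed seed, both when the model smooths its training set (Theorem 1) and when it memorizes it (Theorem 2).
- **Calibration and optimality.** In the smoothing regime, a fully propagated Laplace posterior gives asymptotically exact confidence regions (Theorem 3). The variance is a local minimax lower bound for every learner (Theorem 4).
- **Filtering.** In the same regime, FLARE on a geometric grid selects the samples of highest density, provided density values have no ties. The exact covariance does so only for the deterministic sampler (Corollary 1).

### 1.1 Preliminaries on Diffusion Models

For a measure $m$ on $\mathbb R^d$, the score at noise variance $t$ is
$$v_t[m](y)=\nabla_y\log\int e^{-|y-z|^2/2t}\,m(dz).$$
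Fix $T>0$ and $\lambda\ge0$, and set $c=(1+\lambda)/2$. The seed is $\eta=(x_T,W)$, where $x_T$ has any fixed Lebesgue density and $W$ is an independent standard Brownian motion. The sampler solves
$$x_t[m]=x_T+c\int_t^T v_u[m](x_u[m])\,du+\sqrt\lambda\,(W_t-W_T).\tag{1}$$
The case $\lambda=0$ is the probability flow (DDIM), and $\lambda=1$ is the reverse SDE (DDPM) (Song et al., 2021). For a compactly supported probability measure $m$, the drift is globally Lipschitz away from $t=0$. If $x_T\sim m*\mathcal N(0,TI)$, the Fokker–Planck equation gives $x_t[m]\sim m*\mathcal N(0,tI)$.

### 1.2 Formalizing the Problem

Let $Y_1,\dots,Y_n$ be i.i.d. from $\mu$ and independent of $\eta$, with empirical measure $\mu_n$. Write $x_t=x_t[\mu]$ for the *ideal* trajectory and $\hat x_t=x_t[\mu_n]$ for the learned one.

We stop at $t=h^2$, where $h=h_n\to0$. With exact initialization, the output would follow the Gaussian kernel density estimate of bandwidth $h$. At $h=0$ it is a training point. Our target is the covariance over training sets,
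$$\Sigma^{\rm ep}(\eta)=\operatorname{Cov}(\hat x_{h^2}\mid\eta).$$

**Assumption 1.** The probability measure $\mu$ has compact support, and $\mu=\rho\,\mathcal H^k|_{\mathcal S}$ with $3\le k\le d$. Here $\mathcal H^k$ is Hausdorff measure, and $\mathcal S$ is covered, up to an $\mathcal H^k$-null set, by countably many Lipschitz images of $\mathbb R^k$.

This allows arbitrary compactly supported densities on $\mathbb R^d$, $d\geq 3$, and on countable unions of $k$-manifolds. For $\mu$-almost every $x$, we have $0<\rho(x)<\infty$, and there is a $k$-dimensional subspace $V_x$ with
$$r^{-k}\mu(x+r\,\cdot)\longrightarrow\rho(x)\,\mathcal H^k|_{V_x}\quad\text{vaguely as }r\to0\tag{2}$$
(Ambrosio et al., 2000, Theorem 2.83).

By Lemma 1 below, the ideal sample $x_0=\lim_{t\to0}x_t$ exists, and its law is absolutely continuous with respect to $\mu$. We write $\rho_0=\rho(x_0)$ and $V=V_{x_0}$. The orthogonal projection onto $V$ is $\Pi$.

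## 2 Related Work

Laplace-based uncertainty for diffusion samples was developed by Kou et al. (2024), Jazbec et al. (2025) and Gupta et al. (2026). Saavedra-Ruiz et al. (2026) prove variance collapse for the recursion of Kou et al. under a Lipschitz assumption, and restore the missing cross-covariance. Our $\Sigma^{\rm Lap}$ below is the continuous-time form of their linearized propagation.

Agreement between retrained models at a common seed was observed by Kadkhodaie et al. (2024). Wang et al. (2026) compute its fluctuations for linear denoisers. Chewi et al. (2025, 2026) bound the sensitivity of the probability flow at regular targets. We know of no earlier fixed-seed limit law for a nonparametric diffusion model as the bandwidth vanishes.

The closest precedent is the pointwise central limit theorem of Manole et al. (2023) for optimal transport maps. It has the same normalization $\sqrt{nh^{d-2}}$ and concerns smooth positive densities on the torus. The Coulomb-type field in our limit also appears in random matching (Caracciolo et al., 2014; Ambrosio et al., 2019). Our Poisson limit is a diffusion analogue of gravitational allocation (Chatterjee et al., 2010). Pauwels et al. (2018) relate kernel leverage scores to density, without a sampler.

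## 3 Method

A practitioner has only one training set. We now specialize the Fisher–Laplace construction to the kernel denoiser.

### 3.1 The Laplace Posterior

Give each training point a log-weight, so that $\mu_\theta\propto\sum_i e^{\theta_i}\delta_{Y_i}$. The likelihood of the training set is maximized at $\theta=0$. The Fisher information there is a projection, and so equals its own pseudoinverse
$$\Sigma_\theta=I_n-\tfrac1n\mathbf 1\mathbf 1^\top.$$
The law $\mathcal N(0,\Sigma_\theta)$ is the Laplace approximation to the Bayesian bootstrap (Rubin, 1981).

### 3.2 Propagation through the Sampler

Full propagation differentiates the entire trajectory:
$$\Sigma^{\rm Lap}=G\Sigma_\theta G^\top,\qquad G=\partial_\theta\,x_{h^2}[\mu_\theta]\big|_{\theta=0}.$$
This is also the classical infinitesimal jackknife.

FLARE instead sums one-step terms. Fix $\omega>1$ and take the grid $t_j=h^2\omega^j$. In the variables of (1), with all parameters retained, its recursion unrolls to
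$$\Sigma^{\rm FL}=c^2\sum_{j\ge1:\ t_j\le T}(t_j-t_{j-1})^2\,J_{t_j}\Sigma_\theta J_{t_j}^\top,\qquad J_t=\partial_\theta v_t[\mu_\theta](y)\big|_{\theta=0,\ y=\hat x_t}.$$

### 3.3 Diagnostics

Fix $p\in(0,1)$. The *confidence ball* is centered at $\hat x_{h^2}$. Its radius is the $p$-quantile of the norm of a $\mathcal N(0,\Sigma^{\rm Lap})$ vector.

A *filter* accepts a sample when the trace of a chosen covariance is at most a threshold. The thresholds are deterministic, and are chosen so that the acceptance probability tends to $p$.

## 4 Theory

Assumption 1 is in force throughout, and all proofs are in the appendix. The symbol $\Rightarrow$ denotes convergence in distribution jointly with $(x_0,\rho_0,\Pi)$. Given $x_0$, let $B$ be a standard Brownian motion in $V$.

### 4.1 The Smoothing Regime

Let $\varphi_s$ be the $\mathcal N(0,sI)$ density on $V$. For a continuous path $b$ in $V$, define
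$$F_b(z)=c\int_1^\infty\nabla\varphi_s(b_s-z)\,ds,\qquad M(b)=\int_V F_bF_b^\top\,dz.$$
The norm $\|\nabla\varphi_s\|_{L^2}$ is proportional to $s^{-1/2-k/4}$. It is integrable at infinity exactly when $k>2$. Set
$$a_n=n\rho_0h^{k-2},\qquad \kappa_k=\frac{2}{k(k-2)(4\pi)^{k/2}}.$$

> **Theorem 1 (Inverse-density law).** Suppose $h\to0$ and $nh^k\to\infty$. Then
> $$a_n\Sigma^{\rm ep}\Rightarrow M(\sqrt\lambda B).$$
> The bounded-Lipschitz distance between the law of $\sqrt{a_n}(\hat x_{h^2}-x_{h^2})$ given $\eta$ and $\mathcal N(0,a_n\Sigma^{\rm ep})$ tends to zero in probability.
>
> The limit matrix is positive definite on $V$, and its mean given $x_0$ is $(1+\lambda)\kappa_k\Pi$. For $\lambda=0$,
> $$\Sigma^{\rm ep}=\frac{\kappa_k\Pi+o_P(1)}{n\,\rho(x_0)\,h^{k-2}}.$$

For DDIM, the covariance therefore identifies the intrinsic dimension, the tangent space and the density. For DDPM, the limit is twice as large on average and depends on the last increments of the sampling noise. Holding the seed fixed does not remove that noise from the score.

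### 4.2 The Memorization Regime

Given $x_0$, let $\mathcal P$ be a Poisson process of intensity $\rho_0$ on $V$, independent of $B$. Consider
$$-\frac{dU_s}{ds}=c\,v_s[\mathcal P](\sqrt\lambda B_s+U_s)\quad(s>0),\qquad \lim_{s\to\infty}U_s=0.\tag{3}$$

> **Theorem 2 (Poisson law).** Almost surely, (3) has a unique continuous solution $U:[0,\infty)\to V$. If $n^{1/k}h\to\tau\in[0,\infty)$, then
> $$n^{1/k}(\hat x_{h^2}-x_{h^2})\Rightarrow U_{\tau^2},\qquad n^{2/k}\Sigma^{\rm ep}\Rightarrow\operatorname{Cov}(U_{\tau^2}\mid x_0,B).$$
> For $\lambda=\tau=0$, there is a constant $\gamma_k\in(0,\infty)$, depending only on $k$, such that $(n\rho_0)^{2/k}\Sigma^{\rm ep}\to\gamma_k\Pi$ in probability.

Up to passing to subsequences, Theorems 1 and 2 cover every bandwidth sequence $h\to0$, including $h=0$.

### 4.3 Calibration and Optimality

> **Theorem 3 (One training set).** Suppose $h\to0$ and $nh^k\to\infty$. The following limits hold in probability.
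>
> 1. $a_n(\Sigma^{\rm Lap}-\Sigma^{\rm ep})\to0$. The probability given $\eta$ that the confidence ball contains $x_{h^2}$ tends to $p$.
> 2. For every $\lambda\ge0$,
> $$a_n\Sigma^{\rm FL}\to\chi\,\Pi,\qquad \chi=\frac{c^2(1-1/\omega)^2}{2(4\pi)^{k/2}(\omega^{k/2-1}-1)}.$$

The confidence ball requires no knowledge of $k$, $V$ or $\rho$. As $\omega\downarrow1$, the ratio of $\chi$ to the mean constant $(1+\lambda)\kappa_k$ is asymptotic to $k(1+\lambda)(\omega-1)/8$. On a fine grid, the terms that FLARE omits thus carry almost all of the variance.

The next result applies to every learner, including neural networks. For $\zeta\in(0,1)$, let
$$\mathcal R_n(\eta)=\inf_{\tilde x}\ \sup_{\mu':\ |d\mu'/d\mu-1|\le\zeta}\mathbb E_{\mu'}\big[\,|\tilde x-x_{h^2}[\mu']|^2\ \big|\ \eta\big].$$
The estimator $\tilde x$ sees $n$ samples from $\mu'$ and may know $\mu$ and $\eta$.

> **Theorem 4 (Local minimax bound).** Suppose $h\to0$ and $nh^k\to\infty$. For every $\zeta\in(0,1)$,
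> $$\mathcal R_n(\eta)\ge(1-o_P(1))\operatorname{tr}\Sigma^{\rm ep}(\eta).$$

### 4.4 Consequences for Filtering

> **Corollary 1.** Suppose $h\to0$, $nh^k\to\infty$, and the law of $\rho_0$ has no atoms. Choose $\rho_*$ with $\mathbb P(\rho_0\ge\rho_*)=p$.
>
> 1. For every $\lambda$, the filter based on $\Sigma^{\rm FL}$ agrees with the rule $\rho_0\ge\rho_*$ with probability tending to one. For $\lambda=0$, so do the filters based on $\Sigma^{\rm ep}$ and $\Sigma^{\rm Lap}$.
> 2. For $\lambda>0$, the latter two filters satisfy $\liminf_n\mathbb P(\text{accept},\ \rho_0<a)>0$ whenever $\mathbb P(\rho_0<a)>0$.

The set $\{\rho\ge\rho_*\}$ has the least $k$-dimensional volume among sets of the same data mass. FLARE recovers it because the limiting dependence on the sampling noise lies entirely in the cross terms that it drops.

## 5 Conclusion and Limitations

For kernel denoisers in intrinsic dimension at least three, fixed-seed uncertainty is asymptotically a local quantity governed by the data density. In the smoothing regime, full propagation gives valid confidence regions, while the additive recursion gives a consistent density ranking.

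**Limitations.** Only Theorem 4 applies to general learners. The sampler is not discretized, and we give no convergence rates. The results concern typical seeds, so they do not describe a vanishing fraction of samples that fall between modes.

We do not treat the borderline case $k=2$. Some restriction on dimension is necessary. For $d=k=1$ and $\lambda=h=0$, the output is an empirical quantile, whose fluctuations depend on the whole distribution.

## References

- Ambrosio, Fusco, Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford.
- Ambrosio, Stra, Trevisan (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields.*
- Azzam, Tolsa, Toro (2020). Characterization of rectifiable measures in terms of α-numbers. *Trans. AMS.*
- Caracciolo, Lucibello, Parisi, Sicuro (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E.*
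- Chatterjee, Peled, Peres, Romik (2010). Gravitational allocation to Poisson points. *Ann. Math.*
- Chewi, Pooladian, Zhang (2025). Stability of the Kim–Milman flow map. arXiv:2511.01154.
- Chewi, Eichinger, Pooladian (2026). Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.
- Gill, Levit (1995). Applications of the van Trees inequality. *Bernoulli.*
- Gupta, Meyer, Yaniv, Chen, Erichson (2026). Quantifying epistemic uncertainty in diffusion models. arXiv:2602.09170.
- Jazbec et al. (2025). Generative uncertainty in diffusion models. *UAI.*
- Kadkhodaie, Guth, Simoncelli, Mallat (2024). Generalization in diffusion models arises from geometry-adaptive harmonic representations. *ICLR.*
- Kou et al. (2024). BayesDiff: Estimating pixel-wise uncertainty in diffusion via Bayesian inference. *ICLR.*
- Manole, Balakrishnan, Niles-Weed, Wasserman (2023). Central limit theorems for smooth optimal transport maps. Preprint.
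- Pauwels, Bach, Vert (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS.*
- Rubin (1981). The Bayesian bootstrap. *Ann. Statist.*
- Saavedra-Ruiz et al. (2026). Coherent moment propagation: Epistemic uncertainty for pre-trained robot policies. arXiv:2611.26855.
- Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR.*
- Tolsa (2015). Characterization of n-rectifiability in terms of Jones' square function: Part I. *Calc. Var. PDE.*
- Wang, Zavatone-Veth, Pehlevan (2026). A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.

## Appendix A Regularity of Typical Seeds

Without smoothness, the Jacobian of the ideal sampler need not be bounded. We show that along a typical trajectory it grows more slowly than any power of the ratio of scales.

**Lemma 1.** Let $m$ be a compactly supported probability measure and let $x_T\sim m*\mathcal N(0,TI)$. Then $x_0[m]$ exists almost surely and has law $m$. Moreover,
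$$R_t:=t^{-1/2}\sup_{u\le t}|x_u[m]-x_0[m]|$$
satisfies $\|R_t\|_{L^q}\le C\sqrt q$ for all $q\ge2$ and $t\le T$, with $C=C(d,\lambda)$.

*Proof.* The vector $\sqrt u\,v_u[m](x_u[m])$ has the law of $-\mathbb E[Z\mid Y+\sqrt uZ]$, where $Y\sim m$ and $Z$ is an independent standard Gaussian. Its $L^q$ norm is at most $C\sqrt q$. Apply Minkowski's inequality to the drift in (1) and Doob's inequality to $W$. ∎

Write $\mathbb B(x,r)$ for a ball, and $\mathbb B_r=\mathbb B(0,r)$. A measure is *flat* if it is a nonnegative multiple of $\mathcal H^k$ on an affine $k$-plane. Define
$$\alpha(x,r)=r^{-k-1}\inf_{\sigma\text{ flat}}\ \sup_f\Big|\int f\,d(\mu-\sigma)\Big|,$$
where $f$ ranges over 1-Lipschitz functions supported in $\mathbb B(x,r)$.

**Imported Theorem 1** (Tolsa, 2015; see also Azzam et al., 2020). Under Assumption 1, $\int_0^\infty\alpha(x,r)^2\,dr/r<\infty$ for $\mu$-almost every $x$.

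**Rescaling.** Take $\ell=h$ in the smoothing regime and $\ell=n^{-1/k}$ in the memorization regime. Put $N=n\ell^k$ and $L=T/\ell^2$, both at least one for large $n$. Define
$$\nu=\ell^{-k}\mu(x_0+\ell\,\cdot),\qquad y_s=(x_{\ell^2s}-x_0)/\ell,$$
$$\hat\nu=\ell^{-k}\mu_n(x_0+\ell\,\cdot),\qquad \hat y_s=(\hat x_{\ell^2s}-x_0)/\ell.$$
These paths solve (1) on $(0,L]$ for $\nu$ and $\hat\nu$, with noise $W^\ell_s=W_{\ell^2s}/\ell$. Extend them as constants beyond $L$. Given $\eta$, we have $\hat\nu=N^{-1}\sum_i\delta_{z_i}$, where the $z_i$ are i.i.d. with law $N\nu/n$.

With $w=(z-y)/\sqrt s$, define the kernel moments
$$I_j[\nu](s,y)=s^{-k/2}\int w^{\otimes j}e^{-|w|^2/2}\,\nu(dz).$$
Differentiation gives
$$\sqrt s\,v_s=\frac{I_1}{I_0},\qquad s\nabla v_s=\frac{I_2}{I_0}-\Big(\frac{I_1}{I_0}\Big)^{\otimes2}-\mathrm{Id}.\tag{4}$$
Likewise, $s^{3/2}\nabla^2v_s$ is a polynomial in the ratios $I_j/I_0$ with $j\le3$.

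Fix $\epsilon=1/100$ and set $r(s)=\sqrt{\log(3+\log s)}$. Let $\Lambda^+$ denote the positive part of the largest eigenvalue of a symmetric matrix. Call a seed *$K$-regular* if:

- **(R1)** $\nu(\mathbb B_a)\le Ka^k$ for all $a>0$, and $\nu(\mathbb B_a)\ge a^k/K$ for $a\le\sqrt L$.
- **(R2)** $\sup_{u\le s}|y_u|\le K\sqrt s\,r(s)$ for $1\le s\le L$.
- **(R3)** $c\int_1^s\Lambda^+(\nabla v_u[\nu](y_u))\,du\le K+\epsilon\log s$ for $1\le s\le L$.
- **(R4)** $\mathbb E[\Omega^8\mid\eta]\le K$, where $\Omega=\sup_{0<s\le L}|\hat y_s-\hat y_0|/(s^{1/4}+s)$.

Let $K_n$ be the least positive integer $K$ for which these hold.

**Lemma 2.** The variables $K_n$ are tight, the paths $y$ are tight in $C([0,\infty))$, and $(\nu,\Pi y)\Rightarrow(\rho_0\mathcal H^k|_V,\sqrt\lambda B)$.

*Proof.* Tightness and convergence in probability survive an absolutely continuous change of the seed law. When proving them, we may therefore take $x_T\sim\mu*\mathcal N(0,TI)$.

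*Conditions (R1), (R2) and (R4).* By (2), condition (R1) holds with a finite constant $K_0(x_0)$ independent of $n$. For (R2), apply the sub-Gaussian bound of Lemma 1 at the times $\ell^2e^j\wedge T$, $j\ge0$. The failure probabilities sum to at most $C\sum_j(2+j)^{-K^2/C}$, which tends to zero as $K\to\infty$.

On $\{|x_T|\le A\}$, compact support bounds the density ratio of $\mu*\mathcal N(0,TI)$ to $\mu_n*\mathcal N(0,TI)$, uniformly in the data. Apply Lemma 1 to $\mu_n$ and sum over the scales $e^j$, $j\in\mathbb Z$. This gives $\mathbb E[\Omega^8;\,|x_T|\le A]\le C_A$, and Markov's inequality yields (R4).

*Condition (R3).* Put $g(t)=t\Lambda^+(\nabla v_t[\mu](x_t))$. Let $G_A$ be the event that $K_0(x_0)\le A$ and $\int_0^\infty\alpha(x_0,r)^2dr/r\le A$. Then $\mathbb P(G_A)\to1$ as $A\to\infty$. We work on $G_A$, with constants depending on $A$.

Fix $t$ and rescale by $\sqrt t$ around $x_0$. This gives a measure $\nu_t$ and a point $y$ with $|y|\le R_t$. Its moments at $(1,y)$ satisfy
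$$I_0\ge A^{-1}e^{-R_t^2-1},\qquad \int e^{-|w|^2/4}d\nu_t\le C(1+R_t)^k.$$
Apply Jensen's inequality to $e^{|w|^2/4}$ under the probability measure $e^{-|w|^2/2}\nu_t/I_0$. By (4),
$$g(t)\le\operatorname{tr}I_2/I_0\le C(1+R_t^2).\tag{5}$$

For a large number $m$, set $a=m^{1/(4k+4)}$. Call $t$ *good* if
$$\alpha(x_0,a\sqrt t)\le m^{-1/3}\quad\text{and}\quad R_t^2\le\tfrac1{48}\log m.$$
At a good time, some flat $\sigma$ satisfies $|\int f\,d(\nu_t-\sigma)|\le2m^{-1/12}$ for all 1-Lipschitz $f$ supported in $\mathbb B_a$. Testing with bumps supported in $\mathbb B_2$ and $\mathbb B_4$ shows that its plane meets $\mathbb B_2$ and its density is at most $C$.

Cutting off the Gaussian kernels at radius $a$ now gives $|I_j[\nu_t]-I_j[\sigma]|\le Cm^{-1/12}$ for $j\le2$. Also $I_0[\nu_t]\ge m^{-1/48}/C$. For a flat measure, the Hessian in (4) is minus a projection. Using (5) to bound the ratios, we obtain
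$$g(t)\le Cm^{-1/16}\log^2m\le Cm^{-1/24}.$$

The first condition for goodness fails on a set of $dt/t$-measure at most $2Am^{2/3}$. At each $t$, the second fails with probability at most $Cm^{-\beta_0}$ for some $\beta_0>0$, by Lemma 1. On the bad times, use (5) and Cauchy–Schwarz. For some $\beta\in(0,1)$,
$$\mathbb E\Big[\mathbf 1_{G_A}\int_{\ell^2}^{\ell^2e^m\wedge T}g(t)\frac{dt}t\Big]\le Cm^{1-\beta}.$$
By (5), this also holds for bounded $m\ge1$. Divide by $m^{1-\beta/2}$ and sum over $m=1,2,4,\dots$. It follows that the integral in (R3) is at most $K'(1+\log s)^{1-\beta/2}$ for all $s$, with $K'$ tight. This implies (R3).

*The path.* We have
$$y_s=\sqrt\lambda W^\ell_s-c\int_0^sv_u[\nu](y_u)\,du,\qquad \mathbb E|v_u[\nu](y_u)|^2\le d/u.$$
The integrand is thus bounded in mean in $L^{3/2}_{\rm loc}[0,\infty)$, which gives tightness of $y$.

By (2) and (R1), $v_u[\nu](z)\to-\Pi^\perp z/u$ locally uniformly, where $\Pi^\perp=\mathrm{Id}-\Pi$. Hence $\Pi v_u[\nu](y_u)\to0$ in probability for each $u$. By uniform integrability, $\Pi y-\sqrt\lambda\,\Pi W^\ell\to0$ locally uniformly in probability.

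Finally, $W^\ell$ is asymptotically independent of any fixed function of the seed. Such a function can be approximated by functions of $x_T$ and the increments of $W$ on $[t,T]$ with $t>0$. These are independent of $W^\ell$ on $[0,t/\ell^2]$. ∎

**Reduction to deterministic seeds.** By Lemma 2, every subsequence has a further subsequence along which $(x_0,\rho_0,\Pi,K_n,\nu,y)$ converges in law. Apply Skorokhod's representation, and draw each seed from its conditional law given this tuple. The tuple then converges almost surely.

It therefore suffices to compute limits along deterministic sequences of $K$-regular seeds, with $K$ fixed, for which
$$\nu\to\rho_0\mathcal H^k|_V\ \text{ vaguely},\qquad y\to y^\infty\ \text{ locally uniformly}.\tag{6}$$
From now on $\rho_0$, $V$ and $\Pi$ denote the limiting values, and $b=\Pi y^\infty$. Under the seed law, $b$ is distributed as $\sqrt\lambda B$. Along these sequences only the training set is random, and constants may depend on $K$ but not on $n$.

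## Appendix B Perturbation of the Trajectory

Define the tube
$$\mathcal T=\{(s,y):1\le s\le L,\ |y|\le(K+1)\sqrt s\,r(s)\}.$$
By (R1), on $\mathcal T$,
$$1/I_0[\nu]+\max_{j\le3}|I_j[\nu]|\le C(1+\log s)^C,\qquad \|\nabla^2v_s[\nu]\|\le Cs^{-3/2+\epsilon}.\tag{7}$$
For the lower bound on $I_0$, restrict the integral to $\mathbb B_{\sqrt s}$. For the upper bounds, sum over annuli.

Let $\Phi(s,u)$ solve $-\partial_s\Phi=c\nabla v_s[\nu](y_s)\Phi$ with $\Phi(u,u)=\mathrm{Id}$. Evaluating $w$ and $I_j[\nu]$ at $(s,y_s)$, define
$$\psi_s(z)=s^{-(k+1)/2}\Big(w-\frac{I_1}{I_0}\Big)\frac{e^{-|w|^2/2}}{I_0},\qquad F(z)=c\int_1^L\Phi(1,s)\psi_s(z)\,ds.$$
Here $\psi_s(z)$ is the derivative of $v_s[\nu](y_s)$ when mass is added at $z$, and $\int\psi_s\,d\nu=0$. By (R3) and (7), for $1\le s\le u\le L$,
$$\|\Phi(s,u)\|\le Cu^\epsilon,\qquad \|\psi_s\|_\infty+\|\psi_s\|_{L^2(\nu)}\le Cs^{-1/2-k/4+\epsilon}.\tag{8}$$
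Since $k\ge3$, it follows that $\|F\|_\infty+\|F\|_{L^2(\nu)}\le C$. Also $\int F\,d\nu=0$.

Let $\nu'$ be another nonzero finite measure with compact support. Let $y'$ be its trajectory with the same seed, and put
$$D=y'-y,\qquad \Delta=\sup_{\mathcal T}\ s^{k/4-\epsilon}\max_{j\le2}|I_j[\nu']-I_j[\nu]|.$$

**Lemma 3.** There is a constant $C_0$ such that, with $s_*=\max\{1,(C_0\Delta)^8\}$, the following hold.

(a) For $s_*\le s\le L$, we have $|D_s|\le\min\{1,C\Delta s^{-1/8}\}$. On the corresponding part of $\mathcal T$,
$$|v_s[\nu']-v_s[\nu]|+\sqrt s\,\|\nabla v_s[\nu']-\nabla v_s[\nu]\|\le C\Delta s^{-1/2-k/4+2\epsilon}.\tag{9}$$

(b) If $C_0\Delta\le1$, then $D_1=\int F\,d(\nu'-\nu)+O(\Delta^2)$.

*Proof.* For $s\ge s_*$ we have $\Delta s^{-1/8}\le1/C_0$. If $C_0$ is large, (7) gives $I_0[\nu']\ge I_0[\nu]/2$. Then (9) follows from (4).

Write $v=v[\nu]$ and $v'=v[\nu']$. The noise cancels in $D$, and $D_L=0$. Variation of constants gives
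$$D_s=c\int_s^L\Phi(s,u)\Big[(v'_u-v_u)(y'_u)+v_u(y'_u)-v_u(y_u)-\nabla v_u(y_u)D_u\Big]du.\tag{10}$$
As long as $|D|\le1$ on $[s,L]$, the segment from $y_u$ to $y'_u$ lies in the tube. By (7)–(9) and $k\ge3$,
$$|D_s|\le C\Delta s^{-1/8}+C\int_s^Lu^{-3/2+2\epsilon}|D_u|\,du.$$
Grönwall's inequality gives $|D_s|\le C_1\Delta s^{-1/8}$, with $C_1$ independent of $C_0$. For $C_0\ge2C_1$ this is at most $1/2$. By continuity, the bound extends down to $s_*$.

For (b), take $s=1$ in (10). Replacing the bracket by $\int\psi_u\,d(\nu'-\nu)$ makes three errors:

- The Taylor remainder of $v_u$ is $O(\Delta^2u^{-3/2+\epsilon})$.
- Evaluating $v'_u-v_u$ at $y_u$ costs $O(\Delta^2u^{-1-k/4+2\epsilon})$.
- Linearizing $I_1/I_0$ costs $O(\Delta^2u^{-1/2-k/2+3\epsilon})$.

Each is integrable against $u^\epsilon\,du$ on $[1,\infty)$. ∎

**Lemma 4.** For $\nu'=\hat\nu$ and every $q\ge2$,
$$\|\Delta\|_{L^q}\le C_qN^{-1/2},\qquad \|D_1\|_{L^4}\le CN^{-1/2},\qquad \big\|\sup_s|D_s|\big\|_{L^4}\le C.$$

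*Proof.* We may take $q>d+1$. Rosenthal's inequality gives
$$\Big\|\int f\,d(\hat\nu-\nu)\Big\|_{L^q}\le C_q\big(N^{-1/2}\|f\|_{L^2(\nu)}+N^{-1+1/q}\|f\|_{L^q(\nu)}\big).$$
On the block $e^i\le s\le e^{i+1}$, use the variables $(se^{-i},ye^{-i/2})$. The tube then lies in a box covered by $C(1+i)^C$ unit cubes.

The kernel of $I_j$ and its first derivatives in these variables are bounded by $Cs^{-k/2}e^{-|w|^2/4}$. By (R1), Rosenthal's bound for each is at most $C_q(1+i)^C(Ns^{k/2})^{-1/2}$. Morrey's inequality on each cube gives a bound of the same form for the supremum over the block. The weight in $\Delta$ leaves a factor $e^{-\epsilon i}$, so the sum over blocks converges.

For $s\le s_*\wedge L$, compare both paths with their values at $s_*\wedge L$. Conditions (R2) and (R4) give $|D_s|\le Cs_*(1+\Omega)$. Together with Lemma 3(a), this yields
$$|D_1|\le C\Delta+C(1+\Omega)\Delta^8,\qquad \sup_s|D_s|\le C(1+\Omega)(1+\Delta^8).$$
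Cauchy–Schwarz and (R4) finish the proof. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Theorem 1

We first show that
$$\Gamma_n:=\int FF^\top d\nu\longrightarrow\Gamma:=M(b)/\rho_0.\tag{11}$$
By (8), times $s>s_1$ contribute $O(s_1^{-1/8})$ to $F$ in $L^2(\nu)$, uniformly in $n$. On $[1,s_1]$, (6) and (R1) give locally uniform convergence of the moments $I_j$.

Consequently $\Phi(1,s)\to\Pi+s^{-c}\Pi^\perp$, and $\psi_s$ converges locally uniformly under a fixed Gaussian envelope. For $z\in V$, its limit is $\rho_0^{-1}\nabla\varphi_s(b_s-z)$, which lies in $V$. Letting $n\to\infty$ and then $s_1\to\infty$ proves (11).

Now $N\to\infty$, so Lemmas 3 and 4 give
$$\sqrt N D_1=N^{-1/2}\sum_{i=1}^nF(z_i)+o_P(1).$$
The summands are independent, centered and bounded by $C/\sqrt N$. Their total covariance is $\Gamma_n$. By Lindeberg's theorem, $\sqrt ND_1$ converges in law to $\mathcal N(0,\Gamma)$. Its fourth moments are bounded, so its covariance converges too. Since $\hat x_{h^2}-x_{h^2}=hD_1$ and $N=nh^k$, both convergence claims follow.

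For positive definiteness, note that $F_b=-\nabla f$ with $f(z)=c\int_1^\infty\varphi_s(b_s-z)\,ds$. This function is positive and vanishes at infinity. It cannot be constant along any direction of $V$.

For the mean, Gaussian convolution gives
$$M(b)=-c^2\int_1^\infty\!\!\int_1^\infty\nabla^2\varphi_{s+u}(b_s-b_u)\,ds\,du.\tag{12}$$
Averaging over $b=\sqrt\lambda B$ replaces the integrand by $\nabla^2\varphi_{s+u+\lambda|s-u|}(0)$. Since $-\nabla^2\varphi_a(0)=a^{-1}(2\pi a)^{-k/2}\Pi$, the mean is
$$\frac{2c^2}{(2\pi)^{k/2}}\int_1^\infty\!\!\int_0^\infty(2s+2cu)^{-1-k/2}\,du\,ds\;\Pi=2c\,\kappa_k\Pi.\qquad∎$$

### C.2 Proof of Theorem 2

Here $N=1$. By (6), the binomial process $\hat\nu$ converges in law to the Poisson process $\mathcal P$. The variables $Q=\int(1+|z|)^{-k-1}d\hat\nu$ have bounded means by (R1). They control the tails of the kernel moments, so the scores and their gradients converge in law, locally uniformly on $(0,\infty)\times\mathbb R^d$.

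The paths $D$ are tight in $C([0,\infty))$. Lemma 4 bounds their size, and the convergence of the scores bounds their speed on compact subsets of $(0,\infty)$. Near zero, $|D_s-D_0|\le2\Omega s^{1/4}+|y_s|$.

Pass to a subsequence and a representation in which $(\hat\nu,Q,\Delta,D)$ converges almost surely. Since $\mathcal P$ lies in $V$,
$$v_s[\mathcal P](z)=v_s[\mathcal P](\Pi z)-\Pi^\perp z/s.$$
The limit path therefore satisfies
$$-\frac{dD_s}{ds}=c\,v_s[\mathcal P](b_s+\Pi D_s)-\frac cs\,\Pi^\perp D_s.$$
By Lemma 3(a), it tends to zero at infinity. Its normal component is a multiple of $s^c$, and so vanishes. Thus it solves (3) with $b$ in place of $\sqrt\lambda B$, which proves existence.

For uniqueness, pass to the limit in (9). For large $s$, the field $v_s[\mathcal P]$ is $O(s^{-1-k/4+2\epsilon})$-Lipschitz on the unit ball of $V$ around $b_s$. This rate is integrable. Any two solutions hence satisfy $|U_s-U'_s|\le C|U_u-U'_u|$ for all large $s$ and all $u\ge s$, with $C$ independent of $u$. Letting $u\to\infty$ shows that they agree for large $s$. Local Lipschitz continuity extends the agreement to all $s$.

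All subsequences thus have the same limit law. Evaluating at $s=h^2/\ell^2\to\tau^2$ proves convergence in law. Lemma 4 gives convergence of the covariance.

For $\lambda=\tau=0$, uniqueness and the rotation invariance of $\mathcal P$ make $U_0$ centered and isotropic in $V$. By scaling, its covariance is $\gamma_k\rho_0^{-2/k}\Pi$. By Lemma 1, $D_0=\hat y_0$ is almost surely an atom of $\hat\nu$ for almost every seed. Hence $U_0$ is a point of $\mathcal P$. It is almost surely nonzero, so $\gamma_k>0$. ∎

### C.3 Proof of Theorem 3

Let $\hat\Phi$, $\hat\psi$ and $\hat F$ be the objects of Appendix B built from $(\hat\nu,\hat y)$. Scores ignore total mass, so differentiating in $\theta_i$ perturbs $\hat\nu$ in the direction $\delta_{z_i}/N$.

The $i$th columns of $G$ and $J_{h^2s}$ are therefore $h\hat F(z_i)/N$ and $\hat\psi_s(z_i)/(hN)$. In both cases the columns sum to zero. It follows that
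$$\frac N{h^2}\Sigma^{\rm Lap}=\int\hat F\hat F^\top d\hat\nu,$$
$$\frac N{h^2}\Sigma^{\rm FL}=c^2(1-1/\omega)^2\sum_{j\ge1:\ \omega^j\le L}\omega^{2j}\int\hat\psi_{\omega^j}\hat\psi_{\omega^j}^\top\,d\hat\nu.$$

With probability tending to one, $C_0\Delta\le1$. On this event, the moment bounds in (7) hold for $\hat\nu$ with $j\le2$. Lemma 3 also gives
$$\|\nabla v_s[\hat\nu](\hat y_s)-\nabla v_s[\nu](y_s)\|\le C\Delta s^{-3/2+\epsilon},$$
which is integrable. Hence (8) holds with hats.

Next, $\sup_{s\ge1}|\hat y_s-y_s|\to0$ in probability. For each fixed $f$ with Gaussian decay, $\int f\,d(\hat\nu-\nu)$ has variance $O(1/N)$. The truncation argument for (11) therefore applies, and gives $\int\hat F\hat F^\top d\hat\nu\to\Gamma$ in probability.

The norm of a $\mathcal N(0,\Gamma)$ vector has a continuous distribution function that is strictly increasing on $(0,\infty)$. The coverage claim now follows from Theorem 1.

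In the FLARE sum, the $j$th term is $O(\omega^{j(1-k/2+2\epsilon)})$, which is summable. For each fixed $s\ge1$,
$$\int\hat\psi_s\hat\psi_s^\top d\hat\nu\to-\rho_0^{-1}\nabla^2\varphi_{2s}(0)=\frac{\Pi}{2s\,(4\pi s)^{k/2}\rho_0}$$
in probability. This limit does not depend on $b$. Summing the geometric series gives $\chi$. ∎

### C.4 Proof of Theorem 4

Identify $V$ with $\mathbb R^k$ through an eigenbasis of $\Gamma$, with eigenvalues $g_1,\dots,g_k>0$. For $a\in[-A,A]^k$, put
$$d\nu_a=(1+N^{-1/2}\langle a,F\rangle)\,d\nu.$$
Let $\mu_a$ be the corresponding measure in the original coordinates. Since $F$ is bounded and centered, $\mu_a$ is a probability measure in the allowed neighborhood for large $n$. The Fisher information of $n$ samples is
$$\int\frac{FF^\top}{1+N^{-1/2}\langle a,F\rangle}\,d\nu,$$
restricted to $V$. It tends to $\Gamma$ uniformly in $a$.

For $\nu'=\nu_a$, Cauchy–Schwarz and (R1) give $\Delta\le CA/\sqrt N$. By Lemma 3(b), uniformly in $a$,
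$$\frac{\sqrt N}h\big(x_{h^2}[\mu_a]-x_{h^2}\big)=\Gamma a+o(1).$$
Given any estimator $\tilde x$, set $\tilde a=\Gamma^+\sqrt N(\tilde x-x_{h^2})/h$, where $\Gamma^+$ is the pseudoinverse. Then
$$\frac{\sqrt N}h\,|\tilde x-x_{h^2}[\mu_a]|\ge|\Gamma(\tilde a-a)|-o(1).$$

Give the coordinates of $a$ independent priors with density $A^{-1}\cos^2(\pi a_i/2A)$. Each has Fisher information $\pi^2/A^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of a coordinate below by the reciprocal of its mean Fisher information plus that of its prior. Therefore
$$\liminf_n\frac N{h^2}\mathcal R_n\ge\sum_{i=1}^k\frac{g_i^2}{g_i+\pi^2/A^2}.$$
As $A\to\infty$, the right side tends to $\operatorname{tr}\Gamma=\lim_nNh^{-2}\operatorname{tr}\Sigma^{\rm ep}$. ∎

### C.5 Proof of Corollary 1

We return to random seeds. In the cases of part 1, a deterministic multiple of the score converges in probability to $1/\rho_0$. This variable has no atoms. So the acceptance event differs from an event $\{1/\rho_0\le u_n\}$ by a set of vanishing probability. These events are nested in $u_n$ and their probabilities tend to $p$, which proves part 1.

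In part 2, the score multiplied by $nh^{k-2}$ converges, jointly with $\rho_0$, to $Z/\rho_0$. Here $Z=\operatorname{tr}M(\sqrt\lambda B)$ is positive and independent of $x_0$.

We claim that $\mathbb P(Z<u)>0$ for every $u>0$. Times $s>s_1$ contribute $O(s_1^{-(k-2)/4})$ to $\|F_b\|_{L^2}$, uniformly in $b$. By the truncated form of (12), the contribution of $[1,s_1]$ is continuous in $b$ for the uniform norm. It tends to zero along the paths $b_s=s\xi$ as $|\xi|\to\infty$. Since $\lambda>0$ and Wiener measure has full support, the claim follows.

The limiting score is positive and $p>0$, so the normalized thresholds eventually exceed some $u_0>0$. By the portmanteau theorem and independence,
$$\liminf_n\mathbb P(\text{accept},\ \rho_0<a)\ge\mathbb P(Z<u_0\rho_0,\ \rho_0<a)>0.\qquad∎$$
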